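\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\C}{{\cal C}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\titlerunning{A Trichotomy for Multistage Group Testing}
\title{A Trichotomy for Multistage Group Testing in Hereditary Classes of Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study deterministic group testing when the defective set is one of the $m$ hyperedges of a known hypergraph. We ask which hypergraphs can be searched with few tests in few stages when the hyperedges may be arbitrarily large. We answer this for all classes that are closed under deleting vertices and hyperedges and in which $m$ is unbounded. The worst-case cost of such a class behaves in one of three ways. If the class contains all families of complements of singletons, the cost is $m-1$, even adaptively. If it does not, but contains all chains of nested sets, the cost is $\Theta(m^{1/s})$ for every fixed number $s$ of stages, and $\log_2m+O(\sqrt{\log m})$ adaptively. In all other cases, for every fixed $r$, a bounded number of stages and $O(\log m\log^{(r)}m)$ tests suffice, where $\log^{(r)}$ is the $r$ times iterated logarithm.

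We also find the exact number of stages at which the cost drops. If chains of intersections of hyperedges have length at most a constant $c$, then $\lceil c/2\rceil$ stages and $O(\log^2m)$ tests suffice, whereas with fewer stages $m^{\Omega(1)}$ tests can be necessary. For linear hypergraphs and every fixed $s$, the worst-case cost in $s$ stages is $\Theta(\log m\log^{(s)}m)$.
\end{abstract}

\section{Introduction}
In group testing one has to identify an unknown set of defective elements. A test is a subset of the elements, called a {\em pool}, and its response is positive exactly when the pool contains a defective. The problem goes back to Dorfman's work on blood screening \cite{dor}. Since responses take time, tests are usually arranged in a few {\em stages}, and the pools of a stage may depend only on the responses of earlier stages. In the classical problem any set of at most $d$ elements may be defective. In this paper the defective set is one of the $m=|E|$ hyperedges of a given hypergraph $(V,E)$. The hypergraph expresses what is known in advance, for example about communities \cite{niko} or locations. Every algorithm needs at least $\log m$ tests in the worst case.

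\smallskip
\par\noindent{\bf Related work and our contribution.}
In the classical problem, two stages attain the counting bound up to a constant factor \cite{siam}. For general hypergraphs with hyperedges of size at most $d$, Triesch \cite{triesch} showed that adaptive algorithms exceed $\log m$ by at most a function of $d$. Gonen, Langberg and Sprintson \cite{gls} gave a non-adaptive algorithm with $O(\frac dp\log m)$ tests, where $p$ bounds from below the difference between two hyperedges. They also observed that some hypergraphs need $\Omega(\log m+d)$ adaptive tests. Vorobyev \cite{vor} obtained $\log m+2\sqrt{d\log m}+O(d)$ adaptive tests for $d$-uniform hypergraphs.

Our starting point is the paper of De Bonis \cite{db}, which sets out to exploit the features of the given hypergraph in algorithms with few stages. It gives a three-stage algorithm with $O(\sqrt d\log m+d)$ tests. It also shows that two stages and $O(\log m+d)$ tests suffice if, for a constant $q$, any $q$ hyperedges together have $\Omega(d)$ vertices outside any other hyperedge. A sequel \cite{db2} lowers the dependence on $d$ and treats more stages. These results need the hyperedges to be small or far apart. Neither condition is necessary, and so it remains to understand which features of a hypergraph decide whether a few stages and a few tests are enough.

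We answer this question for {\em hereditary} classes, that is, classes closed under deleting vertices and hyperedges. There are only two obstructions, the {\em co-singleton} hypergraphs and the {\em chains}:
$$J_k=\{[k]\setminus\{i\}: i\in[k]\},\qquad L_k=\{\emptyset,[1],\ldots,[k-1]\}.$$
For a hereditary class with unboundedly many hyperedges, Theorem \ref{thm:main} gives the worst-case number of tests of deterministic algorithms as follows. The integer $s_0$ depends on the class, and the implied constants depend on the class and on $s$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
The class contains & $s$ stages, $s$ fixed & adaptive\\ \hline
all $J_k$ & $m-1$ & $m-1$\\
all $L_k$, but not all $J_k$\ & $\Theta(m^{1/s})$ & \ $\log m+O(\sqrt{\log m})$\\
neither & \ $O(\log m\log^{(r)}m)$ if $s\geq s_0r$\ & $\log m+O(1)$
\end{tabular}
\end{center}

Thus a hereditary class can be searched with polylogarithmically many tests in a bounded number of stages if and only if it omits some $J_k$ and some $L_k$. It can be searched adaptively with $(1+o(1))\log m$ tests if and only if it omits some $J_k$.

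The table follows from bounds for individual hypergraphs, in which $d$ does not appear. They use two parameters. The {\em height} $c$ is the length of a longest chain of intersections of hyperedges. The {\em breadth} $b$ is the largest $k$ such that deletions can produce $J_k$. One has $b-1\leq c\leq d$, and in many natural families $b$ and $c$ are constant while $d$ is unbounded. We prove the following.
\begin{itemize}
\item For fixed height $c$, there is an algorithm with $\lceil c/2\rceil$ stages and $O(\log^2m)$ tests (Theorem \ref{thm:height}). With fewer stages, explicit uniform hypergraphs of height at most $c$ need $m^{\Omega(1)}$ tests (Theorem \ref{thm:lines}).
\item For fixed $c$ and $r$, multiplying the number of stages by $r$ lowers the cost to $O(\log m\log^{(r)}m)$ (Theorem \ref{thm:height}). For linear hypergraphs, which have height at most 2, this is optimal in the worst case for every fixed $r$ (Theorem \ref{thm:linear}). So the bounded-stage entry in the last row of the table cannot in general be replaced by $O(\log m)$.
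\item Every hypergraph can be searched adaptively with $\log m+O(b^{3/2}\sqrt{\log m}+b^2)$ tests (Theorem \ref{thm:adaptive}).
\end{itemize}

Several ingredients come from earlier work. The hypergraphs $J_k$ are the lower bound example of \cite{gls}. Breadth and height are essentially the star number \cite{hy} and the combinatorial eluder dimension, both taken with respect to the all-one function, and the Ramsey argument that links them (Lemma \ref{lem:ramsey}) is due to Li, Kamath, Foster and Srebro \cite{eluder}. For adaptive queries to single attributes, dichotomies between logarithmic and linear cost go back to Moshkov, see \cite{moshkov}. Lemma \ref{lem:split} combines the halving method of that area \cite{hegedus,moshkov} with the balanced pools of \cite{gls}. Our adaptive algorithm adapts Clarkson's sampling and reweighting technique \cite{clarkson}. That a pool is informative only at a few scales of the defective set is a principle used for radio networks in \cite{ablp}, and in entropy form by Bshouty \cite{bshouty}; we iterate it over the stages. A trade-off with iterated logarithms is also known for sparse set disjointness \cite{st}.

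\section{Notations and terminology}
We write $[k]=\{1,\ldots,k\}$. Logarithms are binary unless written $\ln$. We put $\log^{(0)}x=x$ and $\log^{(r)}x=\max\{1,\log\log^{(r-1)}x\}$.

A hypergraph is a family $E$ of distinct subsets of a finite set $V$. The empty hyperedge is allowed, and the hypergraph to be searched has $m=|E|\geq2$ hyperedges. It is {\em uniform} if all hyperedges have the same size, and {\em linear} if any two share at most one vertex.

The defective hyperedge is denoted by $e^*$. A pool {\em separates} two hyperedges if it meets exactly one of them. At any moment, the {\em candidates} are the hyperedges consistent with all responses received so far. Their intersection is the {\em core}; it consists of the vertices known to be defective.

Algorithms are deterministic and must always identify $e^*$. We count tests only, and make no claim about running time. Let $T_s(E)$ be the least worst-case total number of tests of an algorithm with at most $s$ stages, and let $T_\infty(E)$ be the same quantity for adaptive algorithms.

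Deleting a vertex $v$ replaces $E$ by $\{e\setminus\{v\}:e\in E\}$, equal sets being merged. We say that $E$ {\em contains} $E'$ if a copy of $E'$ can be obtained by deleting vertices and hyperedges. A class $\C$ is {\em hereditary} if it includes every hypergraph contained in one of its members. We put
$$T_s(\C,m)=\max\{T_s(E):E\in\C,\ |E|\leq m\}.$$

A set $U\subseteq V$ {\em distinguishes} a family $F\subseteq E$ if the sets $e\cap U$, $e\in F$, are distinct. There is such a set with at most $|F|-1$ vertices \cite{bondy}, since one can add vertices one at a time so that each increases the number of different sets $e\cap U$. Hence
\begin{equation}\label{eq:trivial}
\log m\leq T_\infty(E)\leq T_s(E)\leq m-1 .
\end{equation}

\section{Combinatorial structures that govern group testing in hypergraphs}
\begin{definition}
A {\em flat} of $E$ is an intersection of one or more hyperedges. The {\em height} of $E$ is the largest $c$ for which there are flats $X_0\subsetneq X_1\subsetneq\cdots\subsetneq X_c$.
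\end{definition}

\begin{definition}
The {\em breadth} of $E$ is the largest $b$ for which there are vertices $v_1,\ldots,v_b$ and hyperedges $e_1,\ldots,e_b$ such that $v_j\in e_i$ if and only if $i\neq j$. Equivalently, it is the largest $b$ such that $E$ contains $J_b$.
\end{definition}

Since $m\geq2$, both parameters are at least 1. The flats $e_1\cap\cdots\cap e_i$ show that $b\leq c+1$. The core is always a flat. We will use the following standard properties of breadth.

\begin{lemma}\label{lem:breadth}
Let $E$ have breadth $b$.
\begin{enumerate}
\item[(i)] The intersection of a non-empty family $F\subseteq E$ is the intersection of at most $b$ members of $F$.
\item[(ii)] Every $S\subseteq V$ has a subset $S'$ of size at most $b$, called a {\em basis} of $S$, such that every hyperedge containing $S'$ contains $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take a minimal non-empty subfamily $e_1,\ldots,e_k$ with the same intersection as $F$. If $k\geq2$, then for each $i$ some vertex $v_i$ lies in all these hyperedges except $e_i$. Hence $k\leq b$.

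(ii) Take a minimal subset $\{v_1,\ldots,v_k\}$ with the stated property. For each $i$, some hyperedge $e_i$ contains all $v_j$ with $j\neq i$ but does not contain $S$. Then $v_i\notin e_i$, and hence $k\leq b$.\qed
\end{proof}

\begin{lemma}[cf. \cite{eluder}]\label{lem:ramsey}
A hypergraph of height at least $4^k$ contains $J_k$ or $L_k$.
\end{lemma}
\begin{proof}
Let $X_0\subsetneq\cdots\subsetneq X_c$ be flats. For $i\in[c]$, choose $v_i\in X_i\setminus X_{i-1}$ and a hyperedge $e_i\supseteq X_{i-1}$ with $v_i\notin e_i$. Then $v_j\in e_i$ whenever $j<i$. Color each pair $i<j$ according to whether $v_j\in e_i$. By Ramsey's theorem there are $k$ indices all of whose pairs have the same color. One color yields $J_k$, and the other yields $L_k$.\qed
\end{proof}

The following families have hyperedges of unbounded size.

\smallskip\noindent{\em Small overlaps.}
If any two hyperedges share at most $h$ vertices, then $c\leq h+1$. Indeed, the flat $X_{c-1}$ of a longest chain has at least $c-1$ vertices and lies in two different hyperedges.

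\smallskip\noindent{\em Algebraic families.}
Suppose that the hyperedges are zero sets of non-zero members of a $D$-dimensional vector space of functions. The functions that vanish on a flat form a non-zero subspace, which shrinks strictly along a chain of flats. Hence $c\leq D-1$. For instance, circles on a planar point set give $c\leq3$.

\smallskip\noindent{\em Geometric regions.}
Axis-parallel boxes on finite point sets in ${\mathbb R}^D$ give $b\leq2D$, because at most $2D$ points of a set determine its bounding box. They realize all chains, so their height is unbounded. Discs on finite planar point sets realize all $J_k$, as one sees by placing $k$ points on a circle.

\section{Upper bounds on the number of tests}
Throughout this section $E$ has $m$ hyperedges and breadth $b$.

\subsection{Two non-adaptive subroutines}
Let $F$ be the family of candidates, and let $U$ distinguish $F$. For a function $w:U\to[0,1]$ and a set $A\subseteq V$, put $w(A)=\sum_{v\in A\cap U}w(v)$.

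\begin{definition}
Let $\rho\geq2$. The function $w$ is {\em $\rho$-balanced} for $F$ if $w(e)\leq\rho$ for all $e\in F$, and moreover either $w$ is identically $1$ or $w(e)\geq2$ for all $e\in F$.
\end{definition}

The first subroutine uses the random pools of \cite{db,gls} at $O(\log\rho)$ scales. They leave only candidates that are close to $e^*$. When the breadth is small, such candidates must have vertices in common.

\begin{lemma}\label{lem:certify}
Given a $\rho$-balanced function for $F$, there is a stage of $O(b\log m\log\rho)$ tests after which either $e^*$ is identified or the core contains two vertices of $U$.
\end{lemma}
\begin{proof}
For each $j=0,\ldots,\lceil\log\rho\rceil$ take $\lceil66b\ln m\rceil$ independent random pools. Each of them contains each $v\in U$ independently with probability $1-\exp(-w(v)/2^j)$, and so misses a set $A$ with probability $\exp(-w(A)/2^j)$.

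Call a pair $(e,f)$ of candidates {\em far} if $w(e\sd f)>0$ and $w(e\sd f)\geq w(e)/(2b)$. For a far pair, $W=\max\{w(e),w(f)\}$ lies in $[1,\rho]$, and $W\leq(2b+1)w(e\sd f)$. Choose $j$ with $W\leq2^j<2W$. Since $1-\exp(-x)\geq x/2$ on $[0,1]$, a pool of index $j$ separates $e$ and $f$ with probability at least
$$\exp(-1)\,\frac{w(e\setminus f)+w(f\setminus e)}{2^{j+1}}\ \geq\ \frac{\exp(-1)}{4(2b+1)}\ \geq\ \frac1{33b}.$$
So the pair is separated by no pool with probability at most $m^{-2}$. There are fewer than $m^2$ far pairs, and we fix pools that separate all of them.

Suppose that $w(e^*)<2$. Then $w$ is identically 1 and $w(e^*)\leq1$. As $U$ distinguishes $F$, the pair $(e^*,f)$ is far for every other $f\in F$, and $e^*$ is identified.

Suppose that $w(e^*)\geq2$. Every surviving candidate $f$ satisfies $w(e^*\setminus f)<w(e^*)/(2b)$. By Lemma \ref{lem:breadth}(i), the new core is the intersection of at most $b$ survivors. Its weight therefore exceeds $w(e^*)/2\geq1$. No vertex has weight greater than 1, so the core contains two vertices of $U$.\qed
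\end{proof}

The second subroutine uses the responses to define new weights, with an exponentially smaller range.

\begin{lemma}\label{lem:rebalance}
Let $w$ be $\rho$-balanced for $F$, and let $R=\lceil\log\rho\rceil$. There is a stage of $O(\log m+R)$ tests whose responses determine a $32R$-balanced function for the surviving candidates.
\end{lemma}
\begin{proof}
We make $M=\lceil\ln(4m)/R\rceil$ independent trials. In each trial, every $v\in U$ independently receives a uniform color in $\{0,1\}$ and an exponential clock of rate $w(v)$. The clock is infinite if $w(v)=0$. For $j=0,\ldots,R$, let $Q_{i,\chi,j}$ be the pool of the vertices that in trial $i$ have color $\chi$ and clock at most $2^{-j}$. There are $2M(R+1)=O(\log m+R)$ pools.

Fix $e\in F$. Say that trial $i$ {\em succeeds} for $e$ if $e$ meets both $Q_{i,0,0}$ and $Q_{i,1,0}$. Let $Z_{i,\chi}(e)=|e\cap Q_{i,\chi,j}|$ for the largest $j$ such that this intersection is non-empty, and let $Z_{i,\chi}(e)=0$ if there is no such $j$. We claim that each of the following statements fails with probability at most $\exp(-RM)\leq1/(4m)$.
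\begin{enumerate}
\item[(a)] If $w(e)>32R$, then at least $M/2$ trials succeed for $e$.
\item[(b)] $\sum_{i,\chi}Z_{i,\chi}(e)\leq16RM$.
\end{enumerate}

A vertex $v$ lies in $Q_{i,\chi,0}$ with probability at least $w(v)/4$. If $w(e)>32R$, a trial therefore fails with probability at most $2\exp(-8R)\leq\exp(-7R)$. More than half of the trials fail with probability at most $2^M\exp(-7RM/2)\leq\exp(-RM)$. This proves the claim for (a).

For (b), condition on all colors. The $2M$ variables $Z_{i,\chi}(e)$ are then independent. Let $Z$ be one of them, and let $y\leq2^R$ be the weight of the vertices of $e$ with the corresponding color. A sum $X$ of independent Bernoulli variables with $\Ex X\leq x$ satisfies $\Ex(3/2)^X\leq\exp(x/2)$.

We split $\Ex[(3/2)^Z-1]$ according to the index $j$ in the definition of $Z$. The index $j=R$ contributes at most $\exp(1/2)-1$. For $j<R$, put $x=y2^{-j-1}$. The pool of index $j+1$ misses $e$ with probability $\exp(-x)$. Given this, by lack of memory, $|e\cap Q_{i,\chi,j}|$ is a sum of independent Bernoulli variables with mean at most $x$. So $j$ contributes at most
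$$\exp(-x)\,(\exp(x/2)-1)\leq\min\{x/2,\ \exp(-x/2)\}.$$
The values of $x$ form a geometric progression of ratio 2. The terms with $x\leq2$ thus sum to at most 2, and the others to less than 1. It follows that $\Ex(3/2)^Z<5$. By Markov's inequality, (b) fails with probability at most $25^M(2/3)^{16RM}\leq\exp(-RM)$.

Fix pools for which (a) and (b) hold for all $e\in F$, and test them. The responses determine the set $G$ of successful trials, which is the same for all survivors. If $|G|<M/2$, then by (a) the function $w$ itself is $32R$-balanced for the survivors.

Otherwise, for $i\in G$, take in each color the positive pool of trial $i$ with the largest index $j$, and let $Q_i$ be the union of these two pools. Define
$$w'(v)=|\{i\in G:v\in Q_i\}|\,/\,|G|\in[0,1].$$
For a survivor $e$, the weight $w'(e)$ is the average over $i\in G$ of $Z_{i,0}(e)+Z_{i,1}(e)$. Every term is at least 2, and by (b) the average is at most $32R$.\qed
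\end{proof}

\subsection{A few-stage algorithm for hypergraphs of bounded height}
\begin{theorem}\label{thm:height}
Let $k,r\geq1$ be integers. Let $E$ have height at most $2k$ and breadth $b$, so that $b\leq2k+1$. Then, with an absolute implied constant,
$$T_{kr}(E)=O\big(k\,(r+b\log^{(r)}m)\log m\big).$$
\end{theorem}
\begin{proof}
The algorithm runs at most $k$ phases of $r$ stages each, and stops as soon as $e^*$ is identified. Let $F$ be the family of candidates at the start of a phase, and let $K$ be its core. Choose a smallest set $U$ that distinguishes $F$. Then $|U|<m$, the set $U$ is disjoint from $K$, and no two vertices of $U$ belong to exactly the same members of $F$.

The constant function 1 on $U$ is $m$-balanced. Apply Lemma \ref{lem:rebalance} in each of the first $r-1$ stages, and Lemma \ref{lem:certify} in the last stage. Let $R_i$ be the value of $\lceil\log\rho\rceil$ after $i$ applications of Lemma \ref{lem:rebalance}. Then $R_0=\lceil\log m\rceil$ and $R_{i+1}\leq\log R_i+6$. By induction, $R_i\leq\log^{(i+1)}m+10$. So the phase uses $O((r+b\log^{(r)}m)\log m)$ tests.

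If the phase does not identify $e^*$, the new core $K'$ contains two vertices of $U$. Some $g\in F$ contains exactly one of them. Hence
$$K\subsetneq K'\cap g\subsetneq K'$$
is a chain of flats of $E$. If two candidates were left after $k$ phases, these chains would join into a chain of length $2k$ ending at the last core. One of the two candidates would strictly contain that core, and the height would be at least $2k+1$, a contradiction.\qed
\end{proof}

\begin{corollary}\label{cor:height}
For fixed $c$, a hypergraph of height at most $c$ can be searched in $\lceil c/2\rceil$ stages with $O(\log^2m)$ tests. For fixed $s$, a linear hypergraph can be searched in $s$ stages with $O(\log m\log^{(s)}m)$ tests.
\end{corollary}

\subsection{An $s$-stage algorithm for hypergraphs of bounded breadth}
\begin{lemma}\label{lem:split}
For every $F\subseteq E$ with $|F|\geq2$, there are at most $b+1$ pools whose responses partition $F$ into parts of size at most $2|F|/3$.
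\end{lemma}
\begin{proof}
If a vertex lies in between one third and two thirds of the members of $F$, test it alone. Otherwise let $H$ be the set of vertices that lie in more than two thirds of them. Every other vertex lies in less than one third.

Suppose that $V\setminus H$ meets at least one third of the members. Add its vertices to a pool one at a time, until the pool meets at least one third. At that point the pool meets at most two thirds, and we test it.

In the remaining case, test $V\setminus H$, and test individually the vertices of a basis of $H$. If the first test is positive, or one of the others is negative, fewer than $|F|/3$ members remain. Otherwise the only possible member is $H$.\qed
\end{proof}

\begin{theorem}\label{thm:root}
For every integer $s\geq1$, $T_s(E)\leq5s(b+1)m^{1/s}$.
\end{theorem}
\begin{proof}
Let $k=m^{1/s}$, and let $F$ be the family of candidates at the start of a stage. Split $F$ by Lemma \ref{lem:split}, and recursively split every part of size greater than $\max\{1,|F|/k\}$.

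For $j\geq0$, consider the split families whose size is greater than $(2/3)^{j+1}|F|$ and at most $(2/3)^j|F|$. None of them descends from another. Hence they are disjoint, and there are at most $(3/2)^{j+1}$ of them. They exist only if $(3/2)^j<k$, so at most $5k$ families are split in all.

Perform the tests of all these splits in one stage. At most $\max\{1,|F|/k\}$ candidates survive. After $s$ such stages only one is left.\qed
\end{proof}

\subsection{An adaptive algorithm for hypergraphs of bounded breadth}
A {\em scan} of a list of vertices, possibly with repetitions, returns the first defective vertex of the list or reports that there is none. An individual test is a scan of a list of length one.

We use the theorem of Gilbert and Moore \cite{gm}: given positive weights $w_1,\ldots,w_k$ with sum $W$, there is a strategy that finds any unknown $i\in[k]$ with at most $\log(W/w_i)+2$ questions of the form ``is $i\leq j$?''.

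\begin{lemma}\label{lem:scan}
Let $\omega$ be a positive weight function on the family $F$ of candidates. A procedure that makes at most $k$ scans, chosen adaptively, can be carried out with at most $\log(\omega(F)/\omega(F'))+2k$ tests. Here $F'$ is the family of candidates consistent with the outcomes of the scans.
\end{lemma}
\begin{proof}
Order the possible outcomes of a scan by their first position in the list, with ``none'' last. Give each outcome the total weight of the current candidates that produce it. A question ``is $i\leq j$?'' is then a test on a prefix of the list. Apply the theorem of Gilbert and Moore to each scan. The logarithms telescope.\qed
\end{proof}

For bounded height, this lemma is enough. The argument is in the spirit of \cite{triesch}.

\begin{corollary}\label{cor:additive}
If $E$ has height $c$, then $T_\infty(E)\leq\log m+2c$.
\end{corollary}
\begin{proof}
Repeatedly scan the vertices outside the core. Each scan either identifies $e^*$ or enlarges the core. If two candidates were left after $c$ scans, there would be a chain of flats of length $c+1$. Apply Lemma \ref{lem:scan} with unit weights.\qed
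\end{proof}

When only the breadth is bounded, the core can grow many times, and the lists have to be chosen with care. The next algorithm maintains weighted copies of co-singleton hypergraphs on the known defectives. Each round either removes most candidates or extends some of these copies, and no copy can have order greater than $b$.

\begin{theorem}\label{thm:adaptive}
With an absolute implied constant,
$$T_\infty(E)\leq\log m+O\big(b^{3/2}\sqrt{\log m}+b^2\big).$$
\end{theorem}
\begin{proof}
Let $\lambda>0$ be a parameter, and put
$$\varepsilon=2^{-\lambda},\qquad\delta=2^{-12},\qquad\theta=2^{-15},\qquad\beta=2^{15}b,\qquad\gamma=\theta\varepsilon.$$

\smallskip\noindent{\em The state.}
Let $F$ be the family of candidates and $K$ its core. The algorithm keeps a finite collection of {\em cells}. A cell is a set $P\subseteq V\setminus K$ together with a weight $w(P)>0$ and a {\em record}. Different cells may have the same vertex set. The record is a sequence $(v_1,f_1),\ldots,(v_a,f_a)$ with $v_i\in K$ and $f_i\in E$, such that $P\subseteq f_i$ for all $i$, and $v_j\in f_i$ if and only if $i\neq j$. Its length $a(P)$ is thus at most $b$. We maintain the invariant
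\begin{equation}\label{eq:invariant}
\sum_{P\ni u}w(P)\,\gamma^{-a(P)}\geq1\qquad\mbox{for all }u\in V\setminus K.
\end{equation}
Initially there is one cell $V\setminus K$, with weight 1 and empty record.

For a candidate $e\neq K$, let $\phi(e)$ be the total weight of the cells that meet $e$. By (\ref{eq:invariant}), $\phi(e)\geq\gamma^b$. If $K$ is itself a candidate, put $\phi(K)=\gamma^b/2$. The potential is
$$\Psi=\sum_{e\in F}\phi(e)^\beta.$$
It is at most $m$ initially, and it equals $(\gamma^b/2)^\beta$ when one candidate is left.

\smallskip\noindent{\em A round.}
Rounds are repeated while $|F|\geq2$. Fix a linear order on $V\setminus K$ in which the degree in $F$ is non-decreasing. Choose $2b$ orderings of the cells, in a way specified below. Each ordering gives a list, obtained by concatenating the cells, with each cell written in the fixed vertex order. Scan these $2b$ lists. If no defective is found, then $e^*=K$ by (\ref{eq:invariant}), and the search ends.

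Otherwise, let $F_0$ be the family of members of $F$ that contain all the vertices found, and let $C=\bigcap F_0$. Let $I$ be the set of vertices that are missed by at most $\varepsilon|F|$ members of $F_0$. Test individually the vertices of a basis of $I$. The whole round consists of at most $3b$ scans. We use primes for the state after the round.

Call the round {\em regular} if defectives were found and all the individual tests were positive. Then $C\subseteq I\subseteq K'$. Any other round either ends the search or has $|F'|\leq\varepsilon|F|$. So there are at most $1+(\log m)/\lambda$ irregular rounds.

After a regular round, each cell $P$ that meets $C$ is replaced as follows. Let $v$ be the first vertex of $P\cap C$, and let $P^-$ and $P^+$ be the parts of $P$ strictly before and strictly after $v$. The new cells are:
\begin{itemize}
\item $P^-$, with the weight and the record of $P$;
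\item for each $f\in F$ with $v\notin f$, the set $P^+\cap f$, with weight $\theta w(P)/|F|$ and with the record of $P$ extended by $(v,f)$.
\end{itemize}
After every round, regular or not, the vertices of $K'$ are removed from all cells.

\smallskip\noindent{\em The invariant.}
The extended records are valid. Indeed, $v\in K'$, the vertex $v$ lies in $P$ and hence in every earlier $f_i$, and every earlier $v_i$ lies in $K\subseteq f$.

Now let $u\notin K'$ be a vertex of a replaced cell $P$, so that $u\neq v$. If $u\in P^-$, the contribution of $P$ to (\ref{eq:invariant}) is preserved. Suppose that $u\in P^+$. Since $u\notin I$, more than $\varepsilon|F|$ members of $F_0$ miss $u$, and all of them contain $v$. The degree of $u$ in $F$ is at least that of $v$. Hence more than $\varepsilon|F|$ members of $F$ contain $u$ and miss $v$. The cells that replace $P$ and contain $u$ thus have total weight at least $\gamma w(P)$, and their records are longer by one. So (\ref{eq:invariant}) is maintained.

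\smallskip\noindent{\em The choice of the orderings.}
Once the orderings are fixed, each $e\in F$ determines the outcome that the round has when $e^*=e$. It therefore determines a value $\phi'(e)$. Define
$$\omega(e)=\begin{cases}2^{7b}\,\phi'(e)^\beta&\mbox{if the round is regular when $e^*=e$,}\\ \phi'(e)^\beta&\mbox{otherwise.}\end{cases}$$
We show that some choice of orderings gives $\omega(F)\leq2\Psi$. Generate the orderings independently, each by sorting the cells according to independent exponential clocks with rates $w(P)$.

In an irregular round $\phi'(e)\leq\phi(e)$. This covers in particular the case $e=K$.

Fix $e\neq K$. The {\em head} of a cell $P$ that meets $e$ is the first vertex of $P\cap e$. Choose such a cell with probability $w(P)/\phi(e)$, and let $\pi$ be the distribution of its head. When $e^*=e$, the scans return independent vertices $x_1,\ldots,x_{2b}$ with distribution $\pi$.

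For $B\subseteq[2b]$ with $|B|=b$, let $C_B$ be the intersection of the members of $F$ that contain all $x_i$ with $i\in B$. By Lemma \ref{lem:breadth}(ii), $C=C_B$ for some $B$, and this set contains all of $x_1,\ldots,x_{2b}$. For a fixed $B$, the probability that $\pi(C_B)<\delta$ and the other $b$ samples all fall in $C_B$ is at most $\delta^b$. Therefore
\begin{equation}\label{eq:sampling}
\Pr[\pi(C)<\delta]\leq\binom{2b}{b}\delta^b\leq(4\delta)^b.
\end{equation}

Consider a regular round. Since $C\subseteq e$, only cells that meet $e$ are replaced. So the new cells of the form $P^+\cap f$ have total weight at most $\theta\phi(e)$. If the head of $P$ lies in $C$, then it is the first vertex of $P\cap C$, and $P^-$ misses $e$. Consequently $\phi'(e)\leq(1-\pi(C)+\theta)\phi(e)$ if $e\neq K'$. If $e=K'$, then $\phi'(e)\leq\phi(e)/2\leq(1-\delta+\theta)\phi(e)$. Together with (\ref{eq:sampling}), this gives
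\begin{align*}
\frac{\Ex\,\omega(e)}{\phi(e)^\beta}&\leq1+2^{7b}\big((1-\delta+\theta)^\beta+(4\delta)^b(1+\theta)^\beta\big)\\
&\leq1+2^{7b}\big(\exp(-7b)+2^{-10b}\exp(b)\big)\leq2 .
\end{align*}
Summing over $F$, we can fix orderings with $\omega(F)\leq2\Psi$.

\smallskip\noindent{\em The number of tests.}
Carry out the round by Lemma \ref{lem:scan}, with the weights $\omega$. In a regular round $\omega(F')=2^{7b}\Psi'$, so the number of tests is at most
$$\log(\Psi/\Psi')+1-7b+6b\leq\log(\Psi/\Psi').$$
In an irregular round $\omega(F')=\Psi'$, so it is at most $\log(\Psi/\Psi')+7b$. Every round ends the search or enlarges the core, so the algorithm terminates. Summing over the rounds,
$$T_\infty(E)\leq\log m+\beta\big(b(\lambda+15)+1\big)+7b\Big(1+\frac{\log m}{\lambda}\Big).$$
The choice $\lambda=\sqrt{(\log m)/b}$ proves the theorem.\qed
\end{proof}

\section{Lower bounds on the number of tests}
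The bounds for the two obstructions are elementary. The first one is from \cite{gls}.

\begin{lemma}\label{lem:patterns}
$T_\infty(J_m)=m-1$, and $T_s(L_m)\geq s(m^{1/s}-1)$ for every integer $s\geq1$.
\end{lemma}
\begin{proof}
In $J_m$, a pool with two or more vertices is always positive, and a positive individual test removes only one candidate.

In $L_m$ the candidates always form an interval of the chain, and $t$ pools cut an interval into at most $t+1$ intervals. Let the responses always select a largest one. If the stages then use $t_1,\ldots,t_s$ tests, we must have $\prod_i(t_i+1)\geq m$. The inequality of arithmetic and geometric means gives the bound.\qed
\end{proof}

\subsection{A lower bound for hypergraphs of height $2s+1$}
By Theorem \ref{thm:height}, each stage can advance two steps along a chain of flats. We now show that two additional levels of height can force an additional stage. The construction hides a copy of a hard hypergraph on each non-vertical line of an affine plane.

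\begin{theorem}\label{thm:lines}
For every integer $s\geq1$ and infinitely many $m$, there is a uniform hypergraph $E$ with $m$ hyperedges and height at most $2s+1$ such that
$$T_s(E)>\tfrac16\,m^{1/2^{s+3}}.$$
\end{theorem}
\begin{proof}
Fix an integer $t\geq1$. By induction on $s\geq0$, we construct a uniform hypergraph $E_s$ on $n_s$ vertices, of height at most $2s+1$, that cannot be searched in $s$ stages of at most $t$ tests each. Let $E_0=\{\{1\},\{2\}\}$ and $n_0=2$.

For $s\geq1$ put $u=n_{s-1}$, and choose a prime $q$ with $9t^2u<q\leq18t^2u$. The vertex set is $\FF_q^2$. Consider the $q^2$ lines $\ell=\{(x,\alpha x+\beta):x\in\FF_q\}$. The {\em window} $W_\ell$ consists of the $u$ points of $\ell$ with $x\in\{\alpha+1,\ldots,\alpha+u\}$. Put $A_\ell=\ell\setminus W_\ell$. Every point lies on $q$ of these lines, and in the windows of exactly $u$ of them.

Place a copy of $E_{s-1}$ on each window. The hyperedges of $E_s$ are the sets $A_\ell\cup e$, where $e$ is a hyperedge of the copy on $W_\ell$. Then $E_s$ is uniform, $n_s=q^2$ and $|E_s|=n_s|E_{s-1}|$.

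A chain of flats of $E_s$ has at most two members with fewer than two points. All its other members contain a common pair of points, which lies on a single line $\ell$. So these members have the form $A_\ell\cup X$, where $X$ is a flat of the copy on $W_\ell$, and there are at most $2s$ of them. The chain has at most $2s+2$ members, so the height is at most $2s+1$.

Say that a pool $Q$ {\em exposes} $\ell$ if it meets $W_\ell$ but not $A_\ell$. Let $Q$ be non-empty, put $\tau=|Q|/q$, and choose $\ell$ uniformly at random. The pool meets $W_\ell$ with probability at most $\tau u/q$. The variable $Z=|Q\cap A_\ell|$ has mean $\tau(1-u/q)$. Two points lie on at most one line, so $\Ex Z^2\leq\tau+\tau^2$. Hence
$$\Pr[Z>0]\geq\frac{(\Ex Z)^2}{\Ex Z^2}\geq\Big(1-\frac uq\Big)^2\frac{\tau}{1+\tau}\geq1-\frac{2u}q-\frac1\tau .$$
It follows that $Q$ exposes $\ell$ with probability at most
$$\min\Big\{\frac{\tau u}q,\ \frac{2u}q+\frac1\tau\Big\}\leq3\sqrt{\frac uq}<\frac1t .$$

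Thus some line $\ell$ is exposed by none of the pools of the first stage. All hyperedges on $\ell$ give the same responses in that stage. On these hyperedges, a later pool $Q$ is always positive if it meets $A_\ell$, and otherwise acts as the pool $Q\cap W_\ell$ on the copy of $E_{s-1}$. By induction, the remaining $s-1$ stages cannot identify every hyperedge on $\ell$.

Finally, put $\kappa=18t^2$. Then $\kappa^2n_s\leq(\kappa^2n_{s-1})^2$, so $n_s\leq(2\kappa^2)^{2^s}$. Hence
$$m=|E_s|=n_0n_1\cdots n_s\leq(2\kappa^2)^{2^{s+1}}\leq(6t)^{2^{s+3}}.$$
We have $T_s(E_s)>t$, and for $s\geq1$ the number $m$ tends to infinity with $t$.\qed
\end{proof}

\begin{corollary}
Let $c,s\geq1$ be fixed. The worst-case number of tests in $s$ stages, over all hypergraphs of height at most $c$, is polylogarithmic in $m$ if and only if $c\leq2s$.
\end{corollary}

\subsection{A lower bound for linear hypergraphs}
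\begin{theorem}\label{thm:linear}
For every fixed $s\geq1$ and every sufficiently large $n$, there is a linear hypergraph $E$ with $n\leq|E|\leq n^2$ and $T_s(E)=\Omega(\log n\log^{(s)}n)$.
\end{theorem}
\begin{proof}
Let $N=\lfloor(\log n)/10\rfloor$. For $j\geq0$, let $P_j$ be the distribution of the set formed by $2^j$ independent uniform elements of $[n]$. A {\em transcript} is a list of at most $\log^2n$ pools with prescribed responses. We identify it with the family $Y$ of all subsets of $[n]$ that give these responses. There are at most $2^{(n+1)\log^2n}$ such families, and each of them is closed under unions.

\smallskip\noindent{\em The hypergraph.}
For each $j\in[N]$ draw $M=\lceil n^{6/5}\rceil$ independent sets from $P_j$. Suppose that $P_j(Y)\geq n^{-1/10}$. By the Chernoff bound, at least $n^{11/10}/2$ of these samples lie in $Y$, except with probability at most $\exp(-n^{11/10}/8)$. So, with probability $1-o(1)$, this holds for all such pairs $(j,Y)$.

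Delete every sample that is a singleton or shares two vertices with another sample. A sample is a singleton with probability at most $1/n$. Two given samples share two vertices with probability at most $2^{4N}/n^2\leq n^{-8/5}$. The expected number of deletions is thus at most $NM/n+(NM)^2n^{-8/5}=o(n)$, and with probability $1-o(1)$ there are at most $n$. The remaining samples are distinct. Hence there is a linear hypergraph $E$ with $n\leq|E|\leq n^2$ such that
\begin{equation}\label{eq:rich}
|E\cap Y|\geq2\quad\mbox{for every transcript $Y$ with }\max_{j\in[N]}P_j(Y)\geq n^{-1/10}.
\end{equation}

\smallskip\noindent{\em The responses.}
Consider an $s$-stage algorithm for $E$ that uses at most $t$ tests. We may assume that $t\leq\log^2n$. We let the algorithm make no further tests after responses that are consistent with no hyperedge, so that it uses at most $t$ tests on every subset of $[n]$.

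Let $h$ be the binary entropy function. Since $h(\exp(-x))=O(\min\{\sqrt x,1/x\})$, there is an absolute constant $D$ such that
\begin{equation}\label{eq:scales}
\sum_{j\geq1}h\big(p^{2^j}\big)\leq D\qquad\mbox{for all }p\in[0,1].
\end{equation}
Put $R_1=\lfloor N/2\rfloor$ and $R_{i+1}=\lfloor(\log R_i)/2\rfloor$. For large $n$, the integers $R_1,\ldots,R_s$ are positive, their sum is at most $N$, and $R_s=\Omega(\log^{(s)}n)$. Moreover, for $2\leq i\leq s$,
\begin{equation}\label{eq:R}
R_{i-1}\geq2^{2R_i}\geq2R_i\,2^{R_i}.
\end{equation}

For $i=1,\ldots,s$, we find a transcript $Y_i$ of the first $i$ stages and an integer $j_i$ with $1\leq j_i\leq R_1+\cdots+R_i$ such that
\begin{equation}\label{eq:mass}
P_{j_i}(Y_i)\geq2^{-2Dt/R_i}.
\end{equation}
Start with $j_0=0$ and the empty transcript $Y_0$, which has probability 1.

Given $Y_{i-1}$, the pools of stage $i$ are fixed. Let $\nu$ be $P_{j_{i-1}}$ conditioned on $Y_{i-1}$, and let $X_j$ be the union of $2^j$ independent samples from $\nu$. If a pool misses a sample from $\nu$ with probability $p$, it misses $X_j$ with probability $p^{2^j}$. By (\ref{eq:scales}) and the subadditivity of entropy, there is $j\in[R_i]$ for which the vector of responses of stage $i$ on $X_j$ has entropy at most $Dt/R_i$. Some value of this vector therefore has probability at least $2^{-Dt/R_i}$. Append it to $Y_{i-1}$ to obtain $Y_i$, and put $j_i=j_{i-1}+j$.

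A sample from $P_{j_i}$ is the union of $2^j$ independent samples from $P_{j_{i-1}}$. If all of them lie in $Y_{i-1}$, so does their union. Hence
$$P_{j_i}(Y_i)\geq P_{j_{i-1}}(Y_{i-1})^{2^j}\cdot2^{-Dt/R_i}.$$
For $i=1$ the first factor is 1. For $i>1$ it is at least $2^{-Dt/R_i}$, by the induction hypothesis and (\ref{eq:R}). This proves (\ref{eq:mass}).

Since the algorithm is correct, $Y_s$ contains at most one hyperedge. By (\ref{eq:rich}) and (\ref{eq:mass}), $2Dt/R_s>(\log n)/10$. So $t=\Omega(\log n\log^{(s)}n)$.\qed
\end{proof}

Taking $n=\lfloor\sqrt m\rfloor$ and using Corollary \ref{cor:height}, we obtain the following.

\begin{corollary}
If $\C$ is the class of all linear hypergraphs, then for every fixed $s\geq1$ one has $T_s(\C,m)=\Theta(\log m\log^{(s)}m)$.
\end{corollary}

\section{Group testing in hereditary classes of hypergraphs}
\begin{theorem}\label{thm:main}
Let $\C$ be a hereditary class that has members with arbitrarily many hyperedges. Exactly one of the following cases holds. The implied constants may depend on $\C$, $s$ and $r$.
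\begin{enumerate}
\item[(i)] $\C$ includes all $J_k$. Then $T_s(\C,m)=T_\infty(\C,m)=m-1$ for all $s\geq1$ and $m\geq2$.
\item[(ii)] $\C$ includes all $L_k$ but not all $J_k$. Then, for every fixed $s\geq1$,
$$T_s(\C,m)=\Theta(m^{1/s}),\qquad T_\infty(\C,m)=\log m+O(\sqrt{\log m}).$$
\item[(iii)] $\C$ omits some $J_k$ and some $L_k$. Then there is an integer $s_0$ such that, for every fixed $r\geq1$,
$$T_{s_0r}(\C,m)=O(\log m\log^{(r)}m),\qquad T_\infty(\C,m)=\log m+O(1).$$
\end{enumerate}
\end{theorem}
\begin{proof}
The three cases are exclusive and exhaustive. By deleting hyperedges, we see that $\C$ has a member with exactly $m$ hyperedges for every $m$. So $T_\infty(\C,m)\geq\log m$ in all cases.

Case (i) follows from Lemma \ref{lem:patterns} and (\ref{eq:trivial}).

In case (ii) the members of $\C$ have bounded breadth. The upper bounds are Theorems \ref{thm:root} and \ref{thm:adaptive}, and the lower bound on $T_s$ is in Lemma \ref{lem:patterns}.

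In case (iii), note that $J_{k+1}$ contains $J_k$ and $L_{k+1}$ contains $L_k$. So there is a single $k$ for which $\C$ omits both $J_k$ and $L_k$. By Lemma \ref{lem:ramsey}, the members of $\C$ have a finite maximum height $c$. Apply Theorem \ref{thm:height} with $s_0=\lceil c/2\rceil$ phases, and Corollary \ref{cor:additive}.\qed
\end{proof}

The value $s_0=\lceil c/2\rceil$ is best possible for the class of all hypergraphs of height at most $c$. A subclass may need fewer stages; for example, one stage suffices when the hyperedges have bounded size \cite{gls}. We do not know whether the term $O(\sqrt{\log m})$ in case (ii) can be replaced by a constant.

\end{document}
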